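\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mpinf}{\underline{\mathsf{MP}}}
\newcommand{\dirfix}{\mathsf{DirFix}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\pr}{\mathsf{pr}}

\title{Two Layers of Fog: Mean-Payoff Values under\\
Hierarchical Observation Cannot Be Approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mean-payoff games model reactive systems whose quality is a long-run average.
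When a system consists of several processes, each with its own partial view,
the standard assumption that makes $\omega$-regular synthesis decidable is that
the views form a hierarchy. Under this assumption, window mean-payoff
objectives give a computable sequence of lower bounds on the mean-payoff value.
In this paper we show that these bounds converge to the value, and yet no
algorithm approximates it with a non-trivial error guarantee. For
deterministic strategies and $\liminf$ averages, the values of hierarchical
games with weights in $\{0,1\}$ are exactly the left-computably enumerable
reals in $[0,1]$. Moreover, for every $\varepsilon\in(0,1)$, no algorithm
distinguishes value $1$ from value at most $\varepsilon$. Both results hold for
a team of two players, one of whom observes all of the state except one bit.
\end{abstract}

\section{Introduction}

In a \emph{mean-payoff game}~\cite{em79}, a controller and its environment
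build an infinite path in a finite weighted graph, and the controller wants the
average weight of the path to be large. The best average that it can guarantee
is the \emph{value}. With perfect information the value is a rational number,
computable in pseudo-polynomial time~\cite{zp96}.

A controller is often a \emph{team} of processes, each of which sees only part
of the state. For arbitrary teams even qualitative objectives are undecidable.
The fundamental decidable case is that of \emph{hierarchical observation}, in
which every process sees at least as much as the next one. There all
$\omega$-regular objectives can be solved~\cite{pr79,pr90,kv01,bmb18}, and among
synchronous architectures hierarchy is essentially the boundary of
decidability~\cite{fs05}. Mean-payoff objectives are not $\omega$-regular, and
their threshold problem is undecidable already for one partially informed
player~\cite{ddgrt10,hppr18}.

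\emph{Window mean-payoff objectives}~\cite{cdrr13} are conservative
approximations of mean-payoff, in which the required average must be reached
within a given number of steps from every position. Hunter, P\'erez and
Raskin~\cite{hpr15} proposed them as a way to regain decidability under partial
observation. They showed that the games are decidable when the window size is
given, and undecidable when it is quantified existentially. Since objectives
with a given window size are $\omega$-regular, the approach also yields
computable lower bounds on the value of every hierarchical team. Do these
bounds reach the value, and can one tell when they are close to it? The
undecidability proofs just cited leave this open, because the margin by which
the controller wins or loses in them shrinks with the length of the simulated
computation. Indeed, for a single blind player who may start in any state the
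threshold problem is undecidable, while the optimal growth rate can be
approximated to any precision~\cite{cd13,dgm17}.

In this paper we answer both questions for hierarchical teams. Strategies are
deterministic and averages are taken with $\liminf$. Our contributions are the
following.
\begin{itemize}
\item First, we determine which numbers are values. With weights in $\{0,1\}$
they are exactly the \emph{left-computably enumerable} (left-c.e.) reals in
$[0,1]$, that is, the suprema of computably enumerable sets of rationals
(Theorem~\ref{thm:main} and Corollary~\ref{cor:values}). In particular, some
finite game has an uncomputable value. Two players suffice, and the better
informed of them misses only one bit of the state.
\item Second, we prove an optimal inapproximability result for the same games.
For every $\varepsilon\in(0,1)$, value $1$ cannot be distinguished from value
at most $\varepsilon$ (Corollary~\ref{cor:gap}). Thus no algorithm has a better
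additive error guarantee than the one which always answers $1/2$. The result
does not extend to $\varepsilon=0$ (Proposition~\ref{pro:positive}).
\item Finally, we describe what windows achieve. For every hierarchical team
the window values converge to the mean-payoff value
(Theorem~\ref{thm:converge}), a fact needed for both results above. However,
there is a fixed game in which no computable function bounds the window size
required for a given precision (Corollary~\ref{cor:windows}).
\end{itemize}

The closest analogue we know concerns partially observable Markov decision
processes. Their long-run average value cannot be approximated~\cite{mhc03},
although finite-memory strategies approach it~\cite{csz22}. That hardness
result rests on probabilistic transitions, and our games have none.
Corollary~\ref{cor:values} has the same form as the description of the
entropies of multidimensional shifts of finite type by Hochman and
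Meyerovitch~\cite{hm10}. Asking a player to print the configurations of a
machine is a classical idea~\cite{pr79,pr90}, but the classical reductions
compare the outputs of two players with incomparable information. The new
ingredient here is a way to make the comparison inside a hierarchy, using only
rough estimates of durations. The convergence theorem combines two known
techniques: ordinal rankings for mean-payoff, as in the work of Ohlmann and
Skrzypczak~\cite{os23}, and the folding of a strategy along a well-quasi-order,
as in energy games~\cite{cdhr10,ddgrt10}.

\section{Preliminaries}

\paragraph*{Weighted game arenas.}
An \emph{arena} for a team of $k$ players is a tuple
$G=\langle Q,q_I,(\Sigma_i)_{i\le k},\Delta,w,(\Obs_i)_{i\le k}\rangle$. Here
$Q$ is a finite set of states, $q_I\in Q$, and $\Sigma_i$ is the finite set of
actions of player $i$. With $\Sigma=\Sigma_1\times\dots\times\Sigma_k$, the
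relation $\Delta\subseteq Q\times\Sigma\times Q$ gives every pair $(q,\sigma)$
at least one successor, and $w:\Delta\to\mathbb Z$ assigns weights. Each
$\Obs_i$ is a partition of $Q$ into \emph{observations}, and $\obs_i(q)$ is the
one containing $q$. In every \emph{round} the players choose their actions
simultaneously, and then their opponent, Adam, chooses a successor.

The arena is \emph{hierarchical} if $\Obs_i$ refines $\Obs_{i+1}$ for all
$i<k$. We call it \emph{simple} if it is hierarchical, $k=2$, all weights are
$0$ or $1$, and every observation of player~1 has at most two states.

\paragraph*{Paths and strategies.}
A \emph{path} is a sequence $\pi=q_0\sigma_0q_1\sigma_1\dots$ of consecutive
transitions with $q_0=q_I$. A \emph{history} is a finite path. The segment from
$q_i$ to $q_j$ is written $\pi[i..j]$, and $w(\pi[i..j])$ is the sum of its
weights. For infinite $\pi$ we put
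\[
\mpinf(\pi)=\liminf_{d\to\infty}\frac1d\,w(\pi[0..d]).
\]
A \emph{strategy} of player $i$ is a map $\lambda_i:\Obs_i^+\to\Sigma_i$. It
has \emph{finite memory} if a finite automaton with output computes it. A path
is \emph{consistent} with the \emph{profile} $\lambda=(\lambda_i)_{i\le k}$ if,
for all $t$ and $i$, the $i$-th component of $\sigma_t$ is
$\lambda_i(\obs_i(q_0)\dots\obs_i(q_t))$.

\paragraph*{Objectives and values.}
An \emph{objective} is a set of infinite paths. A profile \emph{ensures} it if
it contains all infinite paths consistent with the profile. The \emph{value} of
$G$ is
\[
\val(G)=\sup_\lambda\ \inf\{\mpinf(\pi)\mid\pi\text{ is consistent with }\lambda\}.
\]
We use the classical decidability theorem in the following form
(see~\cite[Theorem~2]{bmb18}).

\begin{proposition}[\cite{pr90,kv01}]\label{pro:regular}
Given a hierarchical arena and an $\omega$-regular objective, one can decide
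whether some profile ensures the objective. If one does, then so does a
finite-memory profile.
\end{proposition}

\section{Window Mean-payoff Values}

Following~\cite{cdrr13,hpr15}, for $\nu\in\mathbb Q$ and a window size $l\ge1$
the \emph{direct fixed window} objective is
\[
\dirfix(\nu,l)=\{\pi\mid\forall i\ge0,\ \exists j\in\{1,\dots,l\}:
w(\pi[i..i+j])\ge\nu j\}.
\]
The \emph{window value} $\val_l(G)$ is the largest $\nu$ for which some profile
ensures $\dirfix(\nu,l)$. It is one of the finitely many averages of at most
$l$ weights of $G$. The objective is $\omega$-regular, so by
Proposition~\ref{pro:regular} the window value is computable from $l$ and a
hierarchical arena $G$.

\subsection{Relations among values}

A path in $\dirfix(\nu,l)$ splits into segments of length at most $l$ and
average at least $\nu$. Hence
$\val_1(G)\le\val_2(G)\le\dots\le\val(G)$. In a hierarchy nothing is lost in
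the limit. The proof is in Appendix~\ref{app:converge}.

\begin{theorem}\label{thm:converge}
Let $G$ be hierarchical and $\nu\in\mathbb Q$. If some profile ensures
$\mpinf>\nu$, then there are a finite-memory profile and constants $\nu'>\nu$
and $K\ge0$ such that every segment of $d$ rounds of every consistent path has
weight at least $\nu'd-K$. Consequently, $\val(G)=\sup_l\val_l(G)$.
\end{theorem}

\begin{example}
The hierarchy is needed. Let Adam send at most one signal to each of two
players, at times of his choice. Each player observes only her own signal, and
answers it later with a beep. A round has weight $0$ if some signal is
unanswered, and weight $1$ otherwise. The arena moves to a sink of weight $0$
if one of two rules is broken. Simultaneous signals must get simultaneous
beeps. If player~2 is signalled one round after player~1, then she must beep at
least two rounds after player~1.

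Answering a signal at time $\tau$ at time $2\tau$ ensures mean-payoff $1$.
However, in any profile that answers all signals and obeys both rules, the
delay grows with $\tau$. So every window value is $0$.
\end{example}

\subsection{Lower bounds}

Theorem~\ref{thm:converge} shows that the value of a hierarchical arena is
left-c.e. Our main result is the converse. It is proved in
Sections~\ref{sec:encoding} and~\ref{sec:solving}.

\begin{theorem}\label{thm:main}
Given an integer $n\ge2$ and a program that enumerates a set of rationals in
$[0,1]$ with supremum $\alpha\ge2/n$, one can compute a simple arena $G$ with
$\val(G)=\alpha$.
\end{theorem}

Since $0$ is trivially a value, we obtain a characterization.

\begin{corollary}\label{cor:values}
The values of simple arenas are exactly the left-c.e.\ reals in $[0,1]$. So are
the values of hierarchical arenas with weights in $\{0,1\}$ and any number of
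players.
\end{corollary}

\begin{corollary}\label{cor:gap}
For every $\varepsilon\in(0,1)$, no algorithm distinguishes simple arenas of
value $1$ from those of value at most $\varepsilon$. Hence their value cannot
be approximated within any constant factor, nor within any constant additive
error smaller than $1/2$.
\end{corollary}

\begin{proof}
Fix $n\ge2/\varepsilon$. Given a Turing machine, consider the program that
enumerates $2/n$, and also enumerates $1$ if the machine halts.
Theorem~\ref{thm:main} yields an arena of value $1$ if the machine halts and
$2/n$ otherwise. An approximation of either kind would separate the two cases
for large enough $n$.
\end{proof}

\begin{corollary}\label{cor:windows}
There is a simple arena $G$ for which no computable function $f$ satisfies
$\val(G)-\val_{f(i)}(G)\le1/i$ for all $i\ge1$.
\end{corollary}

\begin{proof}
Take $G$ whose value is left-c.e.\ but not computable. Window values are
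computable, so such an $f$ would make $\val(G)$ computable.
\end{proof}

By Theorem~\ref{thm:converge}, these statements remain true if the team is
restricted to finite memory. In that case $\liminf$ may be replaced by
$\limsup$: for both, the worst outcome is the least mean of a reachable cycle
in the product of the arena with the memories. We also note that the gap in
Corollary~\ref{cor:gap} cannot be widened.

\begin{proposition}\label{pro:positive}
For hierarchical arenas with weights in $\{0,1\}$, it is decidable whether
$\val(G)>0$.
\end{proposition}

\begin{proof}
If $\val(G)>0$, some profile ensures that weight $1$ occurs infinitely often.
Conversely, if a profile ensures this $\omega$-regular objective, then a
finite-memory profile does. Every reachable cycle in the product then contains
a weight $1$, so $\val(G)>0$. Now apply Proposition~\ref{pro:regular}.
\end{proof}

\section{Encoding computations in simple arenas}\label{sec:encoding}

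In this section we construct the arena of Theorem~\ref{thm:main}. Fix $n$ and
$\alpha$ as in its statement.

The team is paid the output bits of a Turing machine, and Adam may inspect the
space-time diagram of the machine. Player~2 answers for its \emph{rows} and
player~1 for its \emph{columns}. To select a column, Adam starts a clock that
only player~1 sees, $y$ rounds before the machine is started. Player~1 then
announces the contents of the column, one step per round. At some step Adam
asks player~2 to display the current row. She spends exponentially longer on
each cell than on the first, and the selected cell is the one on display after
roughly $y$ rounds. Since player~2 does not know $y$, her row has to agree with
all columns at once.

A finite arena cannot compare two durations, but accumulated weights can do so
roughly, and the exponential scale makes a rough comparison sufficient.
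Furthermore, Adam can stop the display as soon as he has seen an error. The
penalty for an error therefore fills almost the entire inspection, however
large the diagram is.

\paragraph*{Row systems.}
A \emph{row system} consists of a finite alphabet $X$, regular languages
$I,R_0,R_1\subseteq X^+$, and a relation $V\subseteq X\times X$. Words in $X^+$
are called \emph{rows}. A \emph{computation} with \emph{output}
$b_1\dots b_N\in\{0,1\}^+$ is a sequence of rows $x^1,\dots,x^N$ of equal
length such that $x^1\in I$, $x^t\in R_{b_t}$ for all $t$, and
$(x^t_j,x^{t+1}_j)\in V$ for all $t<N$ and all $j$. The next lemma is a routine
encoding of a Turing machine, given in Appendix~\ref{app:rows}.

\begin{lemma}\label{lem:rows}
From the program in Theorem~\ref{thm:main} one can compute a row system such
that
\begin{enumerate}
\item every computation satisfies $b_1+\dots+b_N\le\alpha N$, and
\item for every $\delta>0$, some computation with rows of length at least $2$
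satisfies $b_1+\dots+b_N\ge(\alpha-\delta)N$.
\end{enumerate}
\end{lemma}

We fix this row system, together with the constants
\[
\kappa=n^2(n+2),\qquad D=n\kappa+1.
\]

\paragraph*{Views and displays.}
Let $\Box\notin X$ be a padding symbol. A \emph{view} consists of a residue
modulo $2D+1$ and a sequence of $2D+1$ symbols from $X\cup\{\Box\}$. For a row
$x=x_0\dots x_m$ we set $x_j=\Box$ when $j\notin[0,m]$, and we define
\[
\view(x,j)=\bigl(j\bmod(2D+1);\ x_{j-D},\dots,x_{j+D}\bigr).
\]
A view $u'$ \emph{follows} a view $u$ if they have the same residue and each
symbol of $u$ is related by $V\cup\{(\Box,\Box)\}$ to the corresponding symbol
of $u'$.

A \emph{display} of $x$ is a word made of non-empty \emph{blocks} numbered
$0,\dots,m$. Every letter of block $i$ is the pair
$(\view(x,i),\view(x,i+1))$, and the last letter of each block carries a mark.
Positions in a display are numbered from $0$. A position \emph{matches} a view
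$u$ if $u$ is one of the two views in its letter.

The displays of the rows of a regular language form a regular language. An
automaton checks the residues, the padding and the overlaps of consecutive
views, and reads the row from their central symbols. No display is a proper
prefix of another, since the last block is the only one whose second view has
$\Box$ in the centre. We fix deterministic automata for the displays of $R_0$,
$R_1$, $R_0\cap I$ and $R_1\cap I$.

\paragraph*{States.}
The arena $G$ has a sink $\top$ whose loops have weight $1$ and a sink $\bot$
whose loops have weight $0$. Every other state consists of a \emph{public
component} and a \emph{mode}. If a player does not act as required below, the
game moves to $\bot$ with weight $0$, regardless of the other rules. Actions
about which the rules say nothing have no effect.

\paragraph*{The public component.}
This is $\wait$, $\start$, $\run$, or a state of one of the four automata.
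Every visit to $\start$ begins an \emph{episode}. There are three kinds of
rounds.
\begin{itemize}
\item A round played from $\wait$ is a \emph{waiting round}.
\item In a \emph{bit round}, played from $\start$ or $\run$, player~2 must play
a bit $b$ and say whether it is her last. Adam may then make a \emph{request}.
This leads to the initial state of the automaton for $R_b$, or for $R_b\cap I$
if the round was played from $\start$. Without a request, the episode ends if
the bit was the last one, and the next public component is $\run$ otherwise.
\item In a \emph{display round}, played from an automaton state, player~2 must
play a letter after which acceptance is still possible, and the automaton reads
it. Adam may then \emph{cut}. The episode ends if he cuts or if the display is
complete.
\end{itemize}
After a waiting round, and when an episode ends, Adam chooses either $\wait$ or
$\start$ as the next public component.

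\paragraph*{The modes.}
The mode at the beginning of a round determines how that round is weighted. It
may also restrict Adam's requests and cuts.
\begin{description}
\item[Free.] A waiting round has weight $1$, and a bit round has the played bit
as its weight. Adam cannot make requests.

\item[Clock.] This mode carries a \emph{sign} in $\{+,-,\oplus\}$. The weight
is $0$ if the sign is $-$, and $1$ otherwise. Requests and cuts are
unrestricted, and the mode persists when an episode ends. In any round player~1
may \emph{guess}. A guess turns $+$ into $\oplus$, and sends the game to $\top$
if the sign is $-$.

\item[Probe.] This mode carries a sign in $\{+,-,\oplus,\ominus\}$. The weight
is $1$ if the sign is $\ominus$, and $0$ otherwise. In every bit round player~1
must play a view, which is stored in the mode. Except in the first bit round,
it must follow the previously stored view. In a display round she may guess.
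Here a guess turns $-$ into $\ominus$, and sends the game to $\top$ if the sign
is $+$. Adam may cut only if the position just played does not match the stored
view and the sign, after any guess in this round, is not $-$.

\item[Ruler.] This mode is either \emph{off}, with weight $0$, or \emph{on},
with weight $1$. Adam may switch it on just before the first round of any
block. He must then cut at the end of that block. He cannot cut at any other
time.
\end{description}
A guess has no effect on $\oplus$ or $\ominus$. In the probe and ruler modes a
cut restores the free mode, and an episode that ends without a cut leads to
$\top$.

At the end of every round, once the next public component is fixed, Adam may
change the mode. First, he may turn the free mode into the clock mode, with
sign $+$ or $-$. Then, if the next public component is $\start$, he may turn
the clock mode into the probe mode with the same sign, or the free mode into
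the ruler mode, switched off. These changes do not affect the weight of the
round. The \emph{address} of a probe is the number $y\ge0$ of consecutive clock
rounds immediately before it. The initial state is $\wait$ in the free mode.

\paragraph*{Observations.}
Both players observe the sinks. In the other states, player~2 observes the
public component only. Player~1 observes the whole state, except that she
cannot tell the sign $+$ from the sign $-$. Thus $G$ is simple.

Intuitively, a guess lets player~1 dispose of one of the two hidden signs, but
not of both. Consider a probe with address $y$ that is cut at position $p$. Its
average weight, clock rounds included, can be close to $1$ with the sign $+$
only if $p$ is much smaller than $y$. With the sign $-$ it can be close to $1$
only if $p$ is much larger than $y$. So she is safe if her view matches all
positions of roughly the same magnitude as $y$.

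\section{Solving the encoded games}\label{sec:solving}

We now show that $\val(G)=\alpha$. The two inequalities are
Lemmas~\ref{lem:complete} and~\ref{lem:sound}, which together prove
Theorem~\ref{thm:main}.

\subsection{A profile for the team}

\begin{lemma}\label{lem:complete}
$\val(G)\ge\alpha$.
\end{lemma}

\begin{proof}
Let $0<\delta<\alpha$. Take a computation $x^1,\dots,x^N$ with output
$b_1\dots b_N$ as in Lemma~\ref{lem:rows}(2), and let its rows have length
$m+1\ge2$. Choose an integer $C\ge3/\delta$, so that $C\ge3$, and put
\[
s_0=0,\qquad s_i=NC^{2i}\quad(1\le i\le m+1).
\]
In every episode player~2 plays $b_1,\dots,b_N$. On a request after $b_t$ she
displays $x^t$, with block $i$ occupying the positions in $[s_i,s_{i+1})$.

Player~1 guesses in the $(Cs_m)$-th consecutive clock round, if there is one.
In a probe she knows the address $y$, and she takes the largest
$j\in[1,m+1]$ with $Cs_{j-1}\le y$. She plays $\view(x^t,j)$ in the $t$-th bit
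round, and guesses at position $s_{j-1}$ of the display. She makes no other
guesses. This profile never leads to $\bot$.

Split a consistent infinite path into \emph{pieces}, at the times when a
waiting round or an episode ends and the mode, before Adam's optional change,
is free. There are four kinds of finite pieces.
\begin{enumerate}
\item A free waiting round has average $1$.

\item A complete free episode has average at least $\alpha-\delta$.

\item A ruler that is switched on for block $i$ lasts at least $s_{i+1}$
rounds. At most $N+s_i\le2s_{i+1}/C^2$ of them have weight $0$.

\item The remaining pieces consist of fewer than $N$ free bit rounds, $y$ clock
rounds, and a probe that is cut at some position $p$. The stored view occurs in
block $j-1$, and also in block $j$ if $j\le m$. So there are two cases.

Suppose $p<s_{j-1}$. Then $j\ge2$ and player~1 has not guessed during the
display. Since Adam could cut, the sign is $+$ or $\oplus$, and all $y$ clock
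rounds had weight $1$. The number of rounds of weight $0$ is at most
$2N+s_{j-1}\le3s_{j-1}\le3y/C$.

Suppose instead that $j<m$ and $p\ge s_{j+1}$. Then $y<Cs_j<Cs_m$, so player~1
did not guess in the clock mode. Her guess at position $s_{j-1}$ did not lead
to $\top$, so it produced the sign $\ominus$. The piece lasts at least
$s_{j+1}$ rounds, and the number of rounds of weight $0$ is at most
\[
2N+y+s_{j-1}+1\le(C+3)s_j\le2s_{j+1}/C.
\]
\end{enumerate}
Pieces of the last two kinds have average at least $1-3/C\ge\alpha-\delta$. An
infinite piece either reaches $\top$ or stays in the clock mode forever. Every
piece, finite or not, has at most $Z=2N+Cs_m+s_{m+1}$ rounds of weight $0$,
because the sign $-$ survives at most $Cs_m$ clock rounds. Hence the first $d$
rounds of the path weigh at least $(\alpha-\delta)d-Z$, for every $d$. So
$\val(G)\ge\alpha-\delta$.
\end{proof}

\subsection{Punishing incorrect computations}

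\begin{lemma}\label{lem:sound}
$\val(G)\le\alpha$.
\end{lemma}

The rest of this section proves the lemma. Suppose that $\val(G)>\alpha$, and
pick a rational $\nu$ strictly between the two. By Theorem~\ref{thm:converge}
there are a profile $\lambda$ and a constant $K$ such that
\begin{equation}\label{eq:segments}
\text{every segment of $d$ rounds of a consistent path weighs at least }\nu d-K.
\end{equation}
From now on consistency refers to $\lambda$. As $\nu>0$, consistent paths avoid
$\bot$, and there is an integer $L\ge1$ such that they never have more than $L$
consecutive rounds of weight $0$.

The difficulty is that the team can move its error to a different column in
every episode, whereas Adam must start his clock in advance. We therefore build
the sequence of public components first, and keep many histories above it.
Player~2 behaves in the same way on all of them. Once her error is known, we
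select a history whose clock started at a suitable time.

Let $z=z_0\dots z_T$ be a sequence of public components. A time $\tau\in[1,T]$
is \emph{cheap} for $z$ if some consistent history, called a \emph{witness},
has public components $z_0\dots z_\tau$, ends in the free mode, and has weight
at most $\alpha\tau+L+1$. A cheap time stays cheap when $z$ is extended. We say
that $z$ is \emph{ready} if $z_T=\start$ and
\begin{equation}\label{eq:ready}
\text{for every integer $y\in[0,L]$ there is a cheap $\tau$ with }
y\le T-\tau\le(n+1)y.
\end{equation}
Taking $y=0$ shows that $T$ itself is then cheap.

Fix a ready $z$. Let $b_1,\dots,b_N$ be the bits that player~2 plays in the
episode beginning at time $T$ if there is no request. Let $E_t$ be the word she
plays if Adam makes a request after $b_t$ and never cuts. These depend only on
$z$. Adam can produce any one of them from a witness for $T$, by entering the
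ruler mode and leaving it off. All rounds then have weight $0$. It follows that
$N$ is finite and that $E_t$ is a complete display of length at most $L$. Let
$x^t$ be the row it displays. Then $x^t\in R_{b_t}$ and $x^1\in I$.

A \emph{refutation} of $z$ consists of a time $\tau$ that is cheap for $z$ and
a consistent history $h$ of $T'>T$ rounds with the following properties. The
public components of $h$ extend $z$, its last round is a cut that restores the
free mode, and
\[
w(h)\le\alpha\tau+L+1+(T'-\tau)/n.
\]
To obtain the last inequality it suffices to continue a witness for $\tau$,
after a change of mode, by rounds of average weight at most $1/n$.

\begin{lemma}\label{lem:dichotomy}
If a ready sequence $z$ has no refutation, then $x^1,\dots,x^N$ is a
computation with output $b_1\dots b_N$.
\end{lemma}

\begin{proof}
We must show that consecutive rows have equal length and are related by $V$.

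\emph{Step 1: blocks grow geometrically.}
Let a block of $E_t$ occupy the positions in $[s,s')$. Adam can enter the ruler
mode at time $T$, make a request after $b_t$, and switch the ruler on for this
block. This takes $t+s'$ rounds and has weight $s'-s$. It is not a refutation,
so $s'-s>(t+s')/n\ge(s+1)/n$. In other words, $s'+1>(1+1/n)(s+1)$. We deduce
that
\begin{equation}\label{eq:blocks}
\begin{gathered}
\text{if positions $p\le p'$ of $E_t$ satisfy $p'+1\le\kappa(p+1)$,}\\
\text{then their block numbers differ by at most $n\kappa$.}
\end{gathered}
\end{equation}
Indeed, if the numbers differ by $e\ge1$, then $e$ blocks start in $(p,p']$.
Hence $\kappa\ge(1+1/n)^{e-1}\ge1+(e-1)/n$, which gives $e\le n\kappa$.

\emph{Step 2: the columns.}
Put $y_0=0$. As long as $y_r<L$, use~\eqref{eq:ready} to choose $y_{r+1}$ such
that $T-y_{r+1}$ is cheap and
\begin{equation}\label{eq:addresses}
y_r+1\le y_{r+1}\le(n+1)(y_r+1).
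\end{equation}
For each $r$ fix a witness for $T-y_r$. Let Adam enter the clock mode with sign
$+$ at its end, follow $z$ up to time $T$, and enter the probe mode there. He
can follow $z$ because the actions of player~2 depend only on the public
components, the clock mode allows all requests and cuts, and a guess in this
mode does not send the sign $+$ to $\top$.

Let $u^t_r$ be the view that player~1 plays in the $t$-th bit round of this
probe, if there has been no request before that round. As $\bot$ is avoided,
$u^{t+1}_r$ follows $u^t_r$.

\emph{Step 3: columns meet rows.}
We claim that if $ny_r<|E_t|$, then some position of $E_t$ in
$[\lfloor y_r/n\rfloor,\,ny_r]$ matches $u^t_r$. Write $y=y_r$, and suppose
that none does. In the probe of Step~2, let Adam make a request after $b_t$.

Assume first that player~1 has guessed in the clock mode, or that she does not
guess at any of the positions $0,\dots,ny$. Then the sign at position $ny$ is
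$+$ or $\oplus$, and Adam can cut there. Since time $T-y$ there have been more
than $ny$ rounds, of total weight $y$. This is a refutation.

Otherwise, her first guess since time $T-y$ occurs at some position $g\le ny$.
Let Adam repeat the same moves with the sign $-$. Up to that guess both players
receive the same observations as before, so they play the same actions. The
guess now produces the sign $\ominus$, and Adam can cut at position
$\max(g,\lfloor y/n\rfloor)$. Since time $T-y$ there have been more than $y$
rounds. Only the display rounds after position $g$ have weight $1$, and there
are at most $y/n$ of them. This is again a refutation, and the claim follows.

\emph{Step 4: consecutive rows are aligned.}
Fix $t<N$, and let $\ell=\min(|E_t|,|E_{t+1}|)$. Let $r^*$ be the largest $r$
with $ny_r<\ell$. For $\theta\in\{t,t+1\}$ and $r\le r^*$, Step~3 gives a
position $p^\theta_r$ of $E_\theta$ and an index $j^\theta_r$ such that
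\begin{equation}\label{eq:match}
u^\theta_r=\view(x^\theta,j^\theta_r),\qquad
\frac{y_r+1}{n}\le p^\theta_r+1\le n(y_r+1).
\end{equation}
Here $j^\theta_r$ is the number of the block containing $p^\theta_r$, or that
number plus one. Since $y_0=0$, we have $p^\theta_0=0$ and
$j^\theta_0\in\{0,1\}$.

For $r<r^*$, \eqref{eq:addresses} gives $y_r+1\le y_{r+1}+1\le(n+2)(y_r+1)$.
By~\eqref{eq:match}, the numbers $p^\theta_r+1$ and $p^\theta_{r+1}+1$ are
therefore within a factor $\kappa$ of each other. By~\eqref{eq:blocks},
\[
|j^\theta_{r+1}-j^\theta_r|\le n\kappa+1=D.
\]
Because $u^{t+1}_r$ follows $u^t_r$, we also have
$j^t_r\equiv j^{t+1}_r\pmod{2D+1}$. This forces $j^t_0=j^{t+1}_0$. If
$j^t_r=j^{t+1}_r$, then $j^t_{r+1}$ and $j^{t+1}_{r+1}$ differ by at most $2D$,
so they too are equal. By induction the index does not depend on $\theta$, and
we call it $j_r$.

\emph{Step 5: every cell is checked.}
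Choose $\theta\in\{t,t+1\}$ with $|E_\theta|=\ell$, and let $x^\theta$ have
length $m+1$. Since $y_{r^*}<\ell\le L$, the address $y_{r^*+1}$ is defined. By
the maximality of $r^*$, \eqref{eq:addresses} and~\eqref{eq:match},
\[
\ell\le ny_{r^*+1}\le n(n+1)(y_{r^*}+1)\le\kappa(p^\theta_{r^*}+1).
\]
The last position $\ell-1$ of $E_\theta$ lies in block $m$.
So~\eqref{eq:blocks} gives $m\le j_{r^*}+n\kappa$, that is, $m+1\le j_{r^*}+D$.
As $j_0\le1$ and consecutive indices differ by at most $D$, the intervals
$[j_r-D,j_r+D]$ cover $[0,m+1]$.

For every $r\le r^*$, the view $\view(x^{t+1},j_r)$ follows $\view(x^t,j_r)$.
Hence $(x^t_j,x^{t+1}_j)\in V\cup\{(\Box,\Box)\}$ for all $j\in[0,m+1]$. Thus
both rows have length $m+1$ and are related by $V$.
\end{proof}

In either case Adam can keep the average weight at most $\alpha$ for a while
longer. The next lemma shows that he can also renew his supply of cheap times.

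\begin{lemma}\label{lem:extend}
Every ready sequence has a strictly longer ready extension.
\end{lemma}

\begin{proof}
Let $z=z_0\dots z_T$ be ready. For an extension by $e$ rounds it suffices to
check~\eqref{eq:ready} for $y\le e$. Indeed, if $e<y\le L$, then readiness of
$z$ gives a cheap $\tau$ with $y-e\le T-\tau\le(n+1)(y-e)$, and so
$y\le T+e-\tau\le(n+1)y$.

Suppose that $z$ has no refutation. By Lemma~\ref{lem:dichotomy}, every prefix
$x^1,\dots,x^t$ is a computation. By Lemma~\ref{lem:rows}(1),
$b_1+\dots+b_t\le\alpha t$ for all $t\le N$. Continue a witness for $T$ through
the whole episode in the free mode, and choose $\start$ afterwards. All times
in $[T,T+N]$ are cheap for the resulting sequence, so it is ready.

Suppose now that $(\tau,h)$ is a refutation, where $h$ has $T'$ rounds. Put
$d=T'-\tau$ and $T''=T'+\lfloor d/n\rfloor$. After the final cut of $h$, let
Adam stay in the free mode, wait for $\lfloor d/n\rfloor$ rounds, and choose
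$\start$ at time $T''$. The weight of this history is at most
\[
\alpha\tau+L+1+2d/n\le\alpha T'+L+1,
\]
because $\alpha\ge2/n$. So all times in $[T',T'']$ are cheap, which
gives~\eqref{eq:ready} for $y\le\lfloor d/n\rfloor$. If
$\lfloor d/n\rfloor<y\le T''-T$, then $d<ny$, and the cheap time $\tau$
satisfies
\[
y\le T''-\tau\le d+d/n\le(n+1)y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
The sequence $\wait^{L+1}\start$ is ready, since staying in the free mode makes
all times in $[1,L+1]$ cheap. By Lemma~\ref{lem:extend} there are ready
sequences $z_0\dots z_T$ with $T$ arbitrarily large. For each of them,
\eqref{eq:segments} applied to a witness for $T$ gives
$\nu T-K\le\alpha T+L+1$. This contradicts $\nu>\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bmb18}
D.~Berwanger, A.~B. Mathew, and M.~van~den Bogaard.
Hierarchical information and the synthesis of distributed strategies.
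\emph{Acta Informatica}, 55, 2018. arXiv:1506.03883.

\bibitem{cdhr10}
K.~Chatterjee, L.~Doyen, T.~A. Henzinger, and J.-F. Raskin.
Generalized mean-payoff and energy games. In \emph{FSTTCS}, 2010.

\bibitem{cdrr13}
K.~Chatterjee, L.~Doyen, M.~Randour, and J.-F. Raskin.
Looking at mean-payoff and total-payoff through windows.
In \emph{ATVA}, 2013. arXiv:1302.4248.

\bibitem{csz22}
K.~Chatterjee, R.~Saona, and B.~Ziliotto.
Finite-memory strategies in POMDPs with long-run average objectives.
\emph{Mathematics of Operations Research}, 47, 2022. arXiv:1904.13360.

\bibitem{cd13}
T.~Colcombet and L.~Daviaud.
Approximate comparison of distance automata. In \emph{STACS}, 2013.

\bibitem{dgm17}
L.~Daviaud, P.~Guillon, and G.~Merlet.
Comparison of max-plus automata and joint spectral radius of tropical matrices.
In \emph{MFCS}, 2017. arXiv:1612.02647.

\bibitem{ddgrt10}
A.~Degorre, L.~Doyen, R.~Gentilini, J.-F. Raskin, and S.~Toru\'nczyk.
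Energy and mean-payoff games with imperfect information. In \emph{CSL}, 2010.

\bibitem{em79}
A.~Ehrenfeucht and J.~Mycielski.
Positional strategies for mean payoff games.
\emph{International Journal of Game Theory}, 8, 1979.

\bibitem{fs05}
B.~Finkbeiner and S.~Schewe.
Uniform distributed synthesis. In \emph{LICS}, 2005.

\bibitem{hm10}
M.~Hochman and T.~Meyerovitch.
A characterization of the entropies of multidimensional shifts of finite type.
\emph{Annals of Mathematics}, 171, 2010.

\bibitem{hppr18}
P.~Hunter, A.~Pauly, G.~A. P\'erez, and J.-F. Raskin.
Mean-payoff games with partial observation.
\emph{Theoretical Computer Science}, 735, 2018. arXiv:1309.5462.

\bibitem{hpr15}
P.~Hunter, G.~A. P\'erez, and J.-F. Raskin.
Looking at mean-payoff through foggy windows.
In \emph{ATVA}, 2015. arXiv:1504.02947.

\bibitem{kv01}
O.~Kupferman and M.~Y. Vardi.
Synthesizing distributed systems. In \emph{LICS}, 2001.

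\bibitem{mhc03}
O.~Madani, S.~Hanks, and A.~Condon.
On the undecidability of probabilistic planning and related stochastic
optimization problems. \emph{Artificial Intelligence}, 147, 2003.

\bibitem{marcone01}
A.~Marcone.
Fine analysis of the quasi-orderings on the power set. \emph{Order}, 18, 2001.

\bibitem{os23}
P.~Ohlmann and M.~Skrzypczak.
Positionality in $\Sigma^0_2$ and a completeness result.
In \emph{STACS}, 2024. arXiv:2309.17022.

\bibitem{pequignot17}
Y.~Pequignot.
Towards better: a motivated introduction to better-quasi-orders.
\emph{EMS Surveys in Mathematical Sciences}, 4, 2017.

\bibitem{pr79}
G.~L. Peterson and J.~H. Reif.
Multiple-person alternation. In \emph{FOCS}, 1979.

\bibitem{pr90}
A.~Pnueli and R.~Rosner.
Distributed reactive systems are hard to synthesize. In \emph{FOCS}, 1990.

\bibitem{zp96}
U.~Zwick and M.~Paterson.
The complexity of mean payoff games on graphs.
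\emph{Theoretical Computer Science}, 158, 1996.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:converge}}\label{app:converge}

We use the following standard properties of Nash-Williams'
\emph{better-quasi-orders} (bqos); see~\cite{pequignot17}, and~\cite{marcone01}
for the second.
\begin{enumerate}
\item Well-orders and finite quasi-orders are bqos. Finite products of bqos are
bqos, and so is the pull-back of a bqo along any map.
\item If $(Y,\preceq)$ is a bqo, then so is its power set, ordered by
$A\sqsubseteq B$ if and only if for every $b\in B$ there is $a\in A$ with
$a\preceq b$.
\item Every bqo is a well-quasi-order. In particular it has a finite
\emph{basis}, that is, a finite subset such that every element lies above some
member of the subset.
\end{enumerate}

After an affine change of the weights we may assume $\nu=0$. Let $\lambda$
ensure $\mpinf>0$, and let $H_0$ be the set of histories consistent with
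$\lambda$.

\begin{lemma}\label{lem:rank}
There are maps $\rho$ from $H_0$ to the ordinals and $c:H_0\to\mathbb N$, and a
positive integer $s_\xi$ for each ordinal $\xi$ in the image of $\rho$, with
the following property. Whenever $h'\in H_0$ extends $h$ by one transition of
weight $a$,
\begin{equation}\label{eq:rank}
\rho(h')<\rho(h),\quad\text{or}\quad
\rho(h')=\rho(h)\ \text{ and }\ c(h')\le c(h)+s_{\rho(h)}\,a-1.
\end{equation}
\end{lemma}

\begin{proof}
View $H_0$ as a tree. The \emph{$s$-weight} of a segment of weight $a$ and
length $d$ is $sa-d$. For $Y\subseteq H_0$, let $Y(s)$ be the set of $h\in Y$
such that the $s$-weights of the segments that start at $h$ and stay in $Y$ are
bounded from below.

If $Y\neq\emptyset$, then $Y(s)\neq\emptyset$ for some $s\ge1$. Otherwise,
starting from any element of $Y$, we could extend it within $Y$, for
$s=1,2,\dots$ in turn, to a strictly longer history of negative $s$-weight. The
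limit would be a consistent path with $\mpinf\le0$.

Put $Y_0=H_0$. As long as $Y_\xi\neq\emptyset$, choose $s_\xi$ with
$Y_\xi(s_\xi)\neq\emptyset$ and put $Y_{\xi+1}=Y_\xi\setminus Y_\xi(s_\xi)$. At
limit ordinals take intersections. This process exhausts $H_0$. For
$h\in Y_\xi(s_\xi)$, set $\rho(h)=\xi$, and let $-c(h)$ be the least
$s_\xi$-weight of a possibly empty segment from $h$ within $Y_\xi$.

Consider a child $h'$ of $h$, reached with weight $a$. If $h'\notin Y_\xi$,
then $\rho(h')<\xi$. Otherwise, every segment from $h'$ within $Y_\xi$ has
$s_\xi$-weight at least $-c(h)-(s_\xi a-1)$. This gives the second alternative
of~\eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
For $1\le i\le k$, let $H_i$ be the set of observation sequences of player $i$
along the histories in $H_0$. Since $G$ is hierarchical, there are natural
surjections $\pr_i:H_{i-1}\to H_i$. They preserve length, so their fibres are
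finite.

Put $h\preceq_0h'$ if $h$ and $h'$ end in the same state and
$(\rho(h),c(h))\le(\rho(h'),c(h'))$ lexicographically. For $i\ge1$, put
$u\preceq_iu'$ if $\pr_i^{-1}(u)\sqsubseteq\pr_i^{-1}(u')$ with respect to
$\preceq_{i-1}$. All these quasi-orders are bqos.

We define maps $f_i:H_i\to H_i$ with finite images such that
\[
f_i(v)\preceq_iv\quad(0\le i\le k),\qquad
\pr_i\circ f_{i-1}=f_i\circ\pr_i\quad(1\le i\le k).
\]
Let $f_k$ send every element to a member of a fixed finite basis that lies
below it. Suppose that $f_i$ is defined, and let $v\in H_{i-1}$. Since
$f_i(\pr_i(v))\preceq_i\pr_i(v)$, the fibre of $f_i(\pr_i(v))$ contains an
element below $v$. Let $f_{i-1}(v)$ be such an element. The image of $f_{i-1}$
lies in finitely many finite fibres.

The new strategy of player $i$ keeps a memory $m_i\in f_i(H_i)$, initially
$f_i(\obs_i(q_I))$. She plays $\lambda_i(m_i)$. On observing $o$ she replaces
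$m_i$ by $f_i(m_io)$, or leaves it unchanged if $m_io\notin H_i$.

Consider a path consistent with the new profile. For the analysis we maintain
an element $m_0\in f_0(H_0)$ that ends in the current state and whose
observation sequence for each player $i$ is $m_i$. Initially $m_0=f_0(q_I)$.
When a transition $(q,\sigma,q')$ is taken, $\sigma$ is the joint action that
$\lambda$ prescribes after $m_0$. Hence $m_0\sigma q'\in H_0$, and we replace
$m_0$ by $f_0(m_0\sigma q')$. The two displayed properties preserve the
invariant. Since $f_0$ does not increase $(\rho,c)$ lexicographically,
\eqref{eq:rank} holds between consecutive values of $m_0$, with
$a=w(q,\sigma,q')$.

Let $F=|f_0(H_0)|$. Let $c^*$ and $s^*$ be the largest values of $c(h)$ and
$s_{\rho(h)}$ on $f_0(H_0)$, and let $W$ be the largest absolute value of a
weight. In any segment of the path, $\rho(m_0)$ decreases in fewer than $F$
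rounds. Removing these rounds leaves at most $F$ stretches on which it is
constant. Summing~\eqref{eq:rank} shows that a stretch of length $e$ has weight
at least $e/s^*-c^*$. Therefore every segment of $d$ rounds has weight at least
\[
d/s^*-F(c^*+W+1).
\]
Undoing the affine change of weights gives the first assertion.

For the second, let $\nu<\val(G)$ be rational. Some profile ensures
$\mpinf>\nu$, so the first assertion applies. If $l\ge1$ and
$l\ge K/(\nu'-\nu)$, then every segment of $l$ rounds has weight at least
$\nu l$. The finite-memory profile thus ensures $\dirfix(\nu,l)$, and
$\val_l(G)\ge\nu$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rows}}\label{app:rows}

\begin{proof}
We describe a non-deterministic one-tape Turing machine whose transitions are
labelled by bits. Using only transitions labelled $0$, it guesses integers
$0\le a\le c$ with $c\ge1$, runs the given program until the number $a/c$ is
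enumerated, writes $1^a0^{c-a}$ between two end markers, and moves to one of
the markers. This takes at least $c$ steps. It then sweeps from one marker to
the other forever. A step of a sweep is labelled $1$ exactly when it scans a
$1$.

Each sweep has $c+1$ steps, of which $a$ are labelled $1$. At any moment of the
$i$-th sweep, the machine has made at least $ic$ steps, and at most $ia$ of
them were labelled $1$. So every finite run has average label at most $\alpha$.
In the long run the average tends to $a/(c+1)$. This can be made arbitrarily
close to $\alpha$, since the fraction $a/c$ need not be in lowest terms.

Write configurations as words in the usual way, with the control state attached
to the scanned symbol and any number of trailing blanks. Let $X$ consist of the
pairs of configuration symbols, so that a row is a pair of words of equal
length. Let $R_b$ contain the pairs of configurations related by a transition
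labelled $b$. Let $I$ contain the rows whose first word is the initial
configuration. These languages are regular. Finally, let $V$ relate
$(\gamma,\gamma')$ to $(\gamma',\gamma'')$ for all symbols
$\gamma,\gamma',\gamma''$. The outputs of computations are then exactly the
label sequences of the non-empty finite runs of the machine, and rows can be
padded to length at least $2$. Both assertions follow.
\end{proof}

\end{document}
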